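# Active Estimation of Shared and Private Parameters by Single-Source Stopping Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $K$ data sources that depend on a shared parameter $\theta$, where source $i$ also depends on a private parameter $\alpha_i$. The goal is to sample the sources adaptively and meet prescribed mean-squared errors with the smallest expected number of samples. Existing guarantees for this problem fix $K$ and let the tolerances vanish. This paper shows that the problem can be reduced to optimal stopping problems involving one source at a time. First, for every prior, noise law, number of sources and set of tolerances, an index procedure meets all the tolerances within a factor $1+\varepsilon$. Its expected sample size is within a logarithmic factor of that of the best adaptive procedure. The factor depends on the number of private parameters only through $\log K$. Unless $\mathrm P=\mathrm{NP}$, no efficient procedure can avoid a logarithmic factor. Second, for large networks of regular sources, the reduction loses nothing to first order. The optimal Bayes risk is characterized by a family of stopping problems for the Fisher information of a single source, and a two-stage procedure attains it.

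## 1 Introduction

### 1.1 Overview

Consider estimating $\theta$ by choosing repeatedly among $K$ experiments. The classical prescription is to select the experiment with the largest Fisher information at the current estimate. Private parameters can make this prescription misleading. For instance, let source $i$ produce samples

$$Y=\theta+\alpha_i+W,\qquad \alpha_i\sim\mathcal N(0,\sigma^2),$$

where $W$ is fresh standard Gaussian noise. With $\alpha_i$ known, $m$ samples carry information $m$ about $\theta$. With $\alpha_i$ unknown, they carry only $m/(1+m\sigma^2)$, so the source should eventually be abandoned. The opposite effect occurs in the model

$$Y=\sqrt\theta\,\alpha_i+\sqrt{1-\theta}\,W,\qquad \alpha_i\sim\mathcal N(0,1).$$

Here the first sample says nothing about $\theta$, whereas two samples have correlation $\theta$. A rule that looks one step ahead sees no information about $\theta$ in any fresh source.

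Thus the value of a source depends on $\theta$, on its private parameter, and on how long it will be used. The dynamic program that accounts for all of this tracks every source at once, and its state space grows exponentially with $K$. We ask how much is lost by replacing it with $K$ separate stopping problems. The loss is at most logarithmic without regularity conditions, and it vanishes in large regular networks.

### 1.2 Related Literature

**Active Sampling for Estimation.** Sequential design originates with Chernoff [2]. Bickel and Yahav [3] obtained asymptotically optimal Bayes estimation procedures for one experiment. Yohai [4] and Atia and Aeron [5] allowed a choice of experiments, and Li and Zhao [7] proved asymptotic optimality of greedy rules for vector parameters.

The model with shared and private parameters is due to Mukherjee, Tajer, Chen and Das [1]. They pose the problem of minimizing the expected sample size under an average error constraint, and set it aside as analytically intractable. Following [6], they constrain the conditional error instead. The results in [1], [4], [5] and [7] concern a fixed collection of experiments in the limit of many samples.

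**Approximation Guarantees for Identification.** Non-asymptotic comparisons with the optimal policy have been developed for identifying one of $n$ hypotheses or classes. For noiseless tests, the ratio $O(\log n)$ is achievable and is the best possible [9], [13].

For repeatable Bernoulli or Gaussian tests, Gan, Jia and Li [10] obtain the ratio $O(s^{-1}\log(n/\delta)\log n)$. Here $s$ is the smallest nonzero divergence and $\delta$ is the error probability. For binary tests with persistent noise, Chen, Hassani and Krause [11] obtain a noise-dependent ratio of fourth degree in logarithms. Their benchmark is the worst-case length of a policy whose error is smaller by a polylogarithmic factor. Price and Zhou [12] give a logarithmic guarantee for agnostic classification.

Besides concerning a different loss, these bounds scale poorly with private parameters. If $(\theta,\alpha_1,\dots,\alpha_K)$ is treated as one hypothesis, then $\log n$ is proportional to $K$. A factor $K$ in sample size is already achieved by sampling the sources in turn.

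**Techniques.** Several ingredients below come from earlier work. Weights on pairs of hypotheses appear in [8] and [11]. Exponential weights for fractional covering appear in [16], and the comparison of stopping-time tails follows the spirit of [9]. Hellinger distance is a standard tool for adaptive experiments [17], and the first bound in Lemma 1 is a classical Hellinger-process estimate [18]. Maximizing reward per unit time over stopping rules is due to Gittins [14], and decoupling by a common price is due to Whittle [15]. Section 5 also uses the weighted van Trees inequality [19], and it is a sequential counterpart of optimal design for random-effects models [20].

### 1.3 Contributions

The main result is a procedure for the average-error problem posed in [1], with any number of private parameters. It has three components.

- **Estimator.** The estimates are posterior means. The procedure also assigns each candidate value an *allowance*, which is the squared error accepted if that value is true. Choosing the allowances by convex programming gives the factor $1+\varepsilon$ in the error.
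- **Sampling rule.** Each source receives an index from a stopping problem for that source alone. We prove that when all indices are small, no comparably short strategy can make much progress by interleaving the sources.
- **Stopping rule.** Sampling ends once the allowances reconcile all plausible values. The guarantee holds against every competing procedure, including those with unbounded stopping times.

Theorems 2 and 3 give the guarantees. Theorem 1 shows that a logarithmic factor is necessary for efficient procedures. It also shows that the conditional formulation admits no such guarantee in general. Theorems 4 and 5 determine the exact first-order risk when the number of sources grows in proportion to the number of samples.

## 2 Active Sampling Model

There are $K$ experiments $S_1,\dots,S_K$. The shared parameter $\theta$ has prior $\pi$, and the private parameters $\alpha_1,\dots,\alpha_K$ are independent given $\theta$. Given all the parameters, the samples are independent, and those of $S_i$ have density $f_i(\cdot\mid\theta,\alpha_i)$.

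The quantities to be estimated are real *targets* $Z_1,\dots,Z_J$. Each target is a function of $\theta$ and at most one private parameter. In [1], the targets are $\theta,\alpha_1,\dots,\alpha_K$. A private parameter that enters no target is a nuisance parameter.

A procedure $\Delta$ consists of a sampling rule $\psi$, a stopping time $T$, and estimates $\hat Z_j$. The experiment $\psi(t)$ may depend on the earlier samples and on an independent random seed. We write

$$\mathsf N(\Delta)\triangleq\mathbb E[T],\qquad \mathsf R_j(\Delta)\triangleq\mathbb E(\hat Z_j-Z_j)^2,\qquad \mathsf R(\Delta)\triangleq\sum_j\mathsf R_j(\Delta).$$

## 3 Problem Statements

### 3.1 Estimating Shared and Private Parameters

For tolerances $\boldsymbol\beta=(\beta_1,\dots,\beta_J)$, the optimal sample complexity is

$$N^*(\boldsymbol\beta)\triangleq\inf\{\mathsf N(\Delta):\mathsf R_j(\Delta)\le\beta_j\text{ for all }j\}.\tag{1}$$

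For a cost $c>0$ per sample, the optimal Bayes risk is

$$\rho(c)\triangleq\inf_\Delta\{c\,\mathsf N(\Delta)+\mathsf R(\Delta)\}.\tag{2}$$

By contrast, the *conditional* formulation of [1], [6] requires the posterior variance at time $T$ to meet the tolerance almost surely.

### 3.2 Technical Assumptions

Each result uses one of the following alternative settings.

- **A$_1$ (finite labels).** The parameter $\theta$ takes $n$ values, each with positive probability. Each target takes finitely many values in $[0,1]$. The private parameters and the densities are otherwise arbitrary.
- **A$_2$ (Lipschitz).** The targets are $\theta,\alpha_1,\dots,\alpha_K$. They are independent, with arbitrary priors on $[0,1]$. For every $i$ and $\alpha$, the map $\theta\mapsto f_i(\cdot\mid\theta,\alpha)$ is $B$-Lipschitz in total variation.
- **A$_3$ (regular).** The parameters are independent and lie in $[0,1]$. The prior $\pi$ has a $C^1$ density that is positive on $(0,1)$. Each $f_i$ is positive, and the first two $\theta$-derivatives of $\log f_i$ are continuous and bounded by $B$. For some $m_0$, there is a bounded statistic $\zeta$ of the first $m_0$ samples of the $K$ experiments such that the derivative of $\mathbb E_\theta\zeta$ is bounded away from zero.

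Here $\mathbb E_\theta$ conditions on $\theta$ and averages over the private parameters. Neither A$_1$ nor A$_2$ requires identifiability.

## 4 Active Sampling for Arbitrary Sources

We describe the procedure under A$_1$. The targets are scaled so that the squared lengths of their ranges sum to at most one.

### 4.1 Estimators and Allowances

A *label* is a triple $u=(j,\vartheta,z)$ for which the event $\{\theta=\vartheta,\ Z_j=z\}$ has positive prior probability. We identify $u$ with this event and write $z_u=z$. Let $M$ be the number of labels. If every target takes at most $m$ values, then $n\le M\le nJm$. The current posterior probabilities are denoted by $\mu(u)$ and $\mu(\vartheta)$.

Fix $c>0$, $\delta\in(0,1)$ and $\varepsilon\in(0,1/20]$, and set

$$\Lambda\triangleq\log(2M/\delta),\qquad L\triangleq3\Lambda/\varepsilon.$$

Each label has an allowance $s(u)\ge0$. A *pair* $\{u,v\}$ consists of two labels of the same target with $z_u\ne z_v$. Define

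$$\chi_s(u,v)\triangleq\frac{\big(\sqrt{s(u)}+\sqrt{s(v)}\big)^2}{(z_u-z_v)^2}.$$

The intervals $z_u\pm\sqrt{s(u)}$ and $z_v\pm\sqrt{s(v)}$ intersect exactly when $\chi_s(u,v)\ge1$. The remaining conflict among the labels is measured by

$$G(\mu,s)\triangleq\sqrt{M/\delta}\sum_{\{u,v\}}\big(\mu(u)\mu(v)\big)^{1/4}e^{L(1-\chi_s(u,v))}.\tag{3}$$

Sampling is guided by the potential

$$V(\mu,s)\triangleq\sum_{\vartheta:\,\mu(\vartheta)>0}\mu(\vartheta)\log\Big(1+\frac{G(\mu,s)}{\sqrt{\mu(\vartheta)}}\Big).\tag{4}$$

The map $s\mapsto\chi_s$ is nondecreasing, concave and positively homogeneous. Hence it is superadditive, and $\log G$ is convex and nonincreasing in $s$. Moreover, by Jensen's inequality,

$$G\le\bar G\triangleq M^{5/2}\delta^{-1/2}e^L,\qquad 0\le V\le\log(1+\sqrt n\,\bar G)\le2L.\tag{5}$$

### 4.2 Index Sampling Rule

The procedure operates in rounds. Besides $\mu$ and $s$, it maintains an account $X$ of the error accepted so far. Initially $s=0$ and $X=\delta$. In each round, set

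$$\gamma\triangleq\frac{2Lc}{X},\qquad k\triangleq\frac{\varepsilon^2}{2304\,\gamma}.$$

A *block* $(i,\tau)$ samples $S_i$ until a stopping time $\tau$ of the new samples, where $1\le\tau\le\max\{1,k\}$. When there are no private parameters, only $\tau=1$ is used. If $\mu'$ is the posterior after the block, its *index* is

$$\frac{V(\mu,s)-\mathbb E\,V(\mu',s)}{\mathbb E\,\tau},\tag{6}$$

with expectations taken under the current posterior. A round has one of two forms.

1. **Sampling round.** Run a block whose index is at least $\gamma$, and update $\mu$.
2. **Allowance round.** This is permitted only if every index is at most $2\gamma$. Consider the convex program
$$x^*\triangleq\min_{d\ge0}\Big\{\sum_u\mu(u)d(u):\ G(\mu,s+d)\le\tfrac12G(\mu,s)\Big\}.\tag{7}$$
Take a feasible $d$ with objective value $x\le(1+\varepsilon)x^*$. With $\varphi\triangleq\min\{1,X/x\}$, update
$$s\leftarrow s+\varphi d,\qquad X\leftarrow X+\varphi x.$$

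At least one form is always permitted. If both are, either may be used, so the indices need only be computed approximately.

### 4.3 Stopping Rule

The procedure stops at the start of the first round in which $G(\mu,s)\le1$. It then reports the posterior means of the targets. We denote this procedure by $\Delta_{c,\delta,\varepsilon}$.

No step enumerates the joint values of $(\alpha_1,\dots,\alpha_K)$. The posterior $\mu$ requires only integrals over one private parameter at a time. Comparing the best index of a source with a threshold is a finite-horizon stopping problem. For an alphabet of size $q$, backward induction solves it over at most $(k+2)^q$ count vectors.

Only $O(L)$ allowance rounds can occur consecutively. Indeed, each one halves $G$ or doubles $X$. The latter alternative is needed only when $X<x\le2$, because setting $d(u)$ to the squared length of its target's range is feasible in (7). Thus, for finite alphabets and no private parameters, every decision takes polynomial time.

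### 4.4 Performance Guarantees

We first state what cannot be achieved. A procedure is *efficient* if it is deterministic and computes each decision in time polynomial in the size of the input and the number of samples taken.

**Theorem 1 (Converse).** *The following statements hold under A$_1$, even with one target, noiseless experiments and no private parameters.*

*(a) Unless $\mathrm P=\mathrm{NP}$, no efficient procedure guarantees, for all sufficiently large $M$, that*
$$c\,\mathsf N+\mathsf R\le\tfrac1{25}\log(M/c)\,\rho(c).$$
*The same is true of the joint guarantee $\mathsf R\le2\beta$ and $\mathsf N\le\frac1{25}\log(M/\beta)\,N^*(\beta)$.*

*(b) Fix any $A\ge1$. In the conditional formulation, it is NP-hard to distinguish models in which tolerance $\beta$ can be met from models in which no procedure meets tolerance $A\beta$.*

*Proof.* See Appendix B.

The next theorem is the main result. It compares one procedure with all competitors simultaneously.

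**Theorem 2 (Achievability).** *Under A$_1$ and the scaling above, $\Delta=\Delta_{c,\delta,\varepsilon}$ stops almost surely. For every procedure $\Delta'$,*

$$\max\{\mathsf R(\Delta),\ c\,\mathsf N(\Delta)\}\le(1+11\varepsilon)\,\mathsf R(\Delta')+C_0\,\varepsilon^{-4}\Lambda\,c\,\mathsf N(\Delta')+2\delta,\tag{8}$$

*where $C_0=27648$.*

*Proof.* See Appendix C.

For problem (2) with $c<1$, take $\delta=c$ and $\varepsilon=1/20$. If the total prior variance is at most $c$, stopping at once is optimal. Otherwise $\rho(c)\ge c$, and (8) gives a Bayes risk of $O(\log(2M/c))\,\rho(c)$. This matches the order in Theorem 1(a). For problem (1), we have the following guarantee.

**Theorem 3 (Achievability).** *Let $\varepsilon\in(0,1)$ and $\beta_j\in(0,1]$. Put $\beta=\min_j\beta_j$, and let $N\ge\max\{1,N^*(\boldsymbol\beta)\}$ be finite. There is a procedure $\Delta$ with $\mathsf R_j(\Delta)\le(1+\varepsilon)\beta_j$ for every $j$ and*

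$$\mathsf N(\Delta)\le C\varepsilon^{-5}N\times\begin{cases}\log\dfrac{2M}{\varepsilon\beta}&\text{under A}_1,\\[2ex]\log\dfrac{(K+1)(1+B)N}{\varepsilon\beta}&\text{under A}_2,\end{cases}$$

*where $C$ is an absolute constant. The procedure draws one of at most $J+1$ rescalings of the targets and runs the index procedure. Under A$_2$, it uses a grid model and a deterministic cap on the sample size.*

*Proof.* See Appendix D.

Under A$_1$, the factor does not involve the noise level, the separation between distributions, or the prior probabilities. If all private parameters are nuisance parameters, it does not involve $K$ either.

## 5 Active Sampling for Large Regular Networks

We now assume A$_3$ and use the loss $(\hat\theta-\theta)^2+\sum_ia_i(\hat\alpha_i-\alpha_i)^2$, where $a_i\ge0$.

### 5.1 Information of a Stopped Source

Let $U_{i,m}$ be the $\theta$-score of the first $m$ samples of $S_i$, with $\alpha_i$ integrated out. Let $D_{i,m}$ be the variance of $\alpha_i$ given $\theta$ and those samples. For a vector $\boldsymbol\tau=(\tau_1,\dots,\tau_K)$ of bounded, possibly randomized, single-source stopping rules with $\tau_i\ge0$, define

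$$I_{\boldsymbol\tau}(\theta)\triangleq\sum_i\mathbb E_\theta U_{i,\tau_i}^2,\qquad \varrho_{\boldsymbol\tau}(\theta)\triangleq\frac1{I_{\boldsymbol\tau}(\theta)}+\sum_i\mathbb E_\theta\big[c\tau_i+a_iD_{i,\tau_i}\big].$$

Let $\varrho\triangleq\inf_{\boldsymbol\tau}\varrho_{\boldsymbol\tau}$. Assigning the price $w^2$ to Fisher information separates the sources:

$$\Psi(\theta,w)\triangleq2w+\sum_i\inf_{\tau\text{ bounded}}\mathbb E_\theta\big[c\tau+a_iD_{i,\tau}-w^2U_{i,\tau}^2\big].\tag{9}$$

A *network of size $\kappa$* consists of $\kappa$ copies of the $K$ sources. The copies share $\theta$ and have independent private parameters. Its sampling cost is $c/\kappa^2$ and its private weights are $a_i/\kappa^2$, so that all terms of the risk are on the scale $1/\kappa$. Let $\rho_\kappa$ be its optimal Bayes risk.

### 5.2 Two-Stage Sampling Rule and Estimators

Fix a finite menu of vectors $\boldsymbol\tau$ that includes $(m_0,\dots,m_0)$.

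1. Take $m_0$ samples from each source in $\lceil\kappa^{2/3}\rceil$ copies. Let $\tilde\theta\in[0,1]$ be the value at which $\mathbb E_\theta\zeta$ is closest to the observed average of $\zeta$.
2. Select the vector in the menu that minimizes $\varrho_{\boldsymbol\tau}(\tilde\theta)$, and run it on the other $\kappa'$ copies.

The estimate of $\theta$ is $\tilde\theta+U/(\kappa'I_{\boldsymbol\tau}(\tilde\theta))$, where $U$ is the total second-stage score at $\tilde\theta$. Each private parameter is estimated by its posterior mean, computed from its own samples as if $\theta=\tilde\theta$.

### 5.3 Performance Guarantees

**Theorem 4 (Converse).** *Under A$_3$, for every $K$, every $c>0$, and every $C^1$ function $w\ge0$ with compact support in $(0,1)$,*

$$\rho(c)\ge\mathbb E\,\Psi(\theta,w(\theta))-\mathcal J(w),\qquad\text{where }\ \mathcal J(w)\triangleq\int\frac{((w\pi)')^2}{\pi}.$$

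*Proof.* See Appendix E.

**Theorem 5 (Achievability).** *Under A$_3$,*

$$\lim_{\kappa\to\infty}\kappa\rho_\kappa=\mathbb E\,\varrho(\theta)=\mathbb E\max_{w\ge0}\Psi(\theta,w).$$

*For every $\eta>0$, there is a finite menu for which the two-stage procedure attains this limit within $\eta$.*

*Proof.* See Appendix F.

## 6 Conclusions

We have shown that active estimation with shared and private parameters reduces to single-source stopping problems. The reduction costs a logarithmic factor in sample size for arbitrary sources, and nothing to first order in large regular networks. Under average error constraints the problem is therefore approximable, while under conditional constraints even approximate feasibility is NP-hard.

The constants and the powers of $\varepsilon$ in Theorems 2 and 3 have not been optimized. The hard instances in Theorem 1(a) have $c$ and $\beta$ polynomially small in $M$. They do not establish the best dependence on $c$ or $\beta$ when $M$ is fixed.

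## Appendix A: Useful Lemmas

Write $h(P,Q)\triangleq1-\int\sqrt{dP\,dQ}$. This function is convex in each argument, and $\sqrt h$ is a metric. Total variation distance is denoted by $\mathrm{TV}$.

**Lemma 1.** *Let $P=\bigotimes_iP^i$ and $Q=\bigotimes_iQ^i$ be laws of $K$ independent sequences. A procedure reads at most $k\in\{0,1,\dots\}$ entries, reading each sequence in order. Let $\bar P$ and $\bar Q$ be the laws of its transcript, including its seed.*

*Let $\xi_t$ be the square root of the conditional likelihood ratio of $P$ to $Q$ for the $t$-th entry read. Set $\xi_t=1$ after stopping, or if an earlier factor from the same sequence vanished. Let $\Gamma_{i,t}$ be the product of the factors from sequence $i$ up to time $t$, and put*

$$h_t\triangleq1-\mathbb E_Q[\xi_t\mid\text{past}],\qquad H\triangleq\sum_i(1-\mathbb E_Q\Gamma_{i,k}).$$

*Then*

$$\mathrm{TV}(\bar P,\bar Q)\le3\Big(\mathbb E_Q\sum_th_t\Big)^{1/2}\qquad\text{and}\qquad\mathrm{TV}(\bar P,\bar Q)\le6\sqrt H.$$

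*Proof.* All expectations are under $Q$. Let $\Gamma_t=\prod_i\Gamma_{i,t}$ and $F(r)=(1-r)_+^2$. Since $\mathbb E[\xi_t^2\mid\text{past}]\le1$, for every $r\ge0$,

$$\mathbb E[F(r\xi_t)\mid\text{past}]\le F(r)+2h_t.$$

For $r\ge1$, this follows from $F(r\xi_t)\le(1-\xi_t)^2$. For $r\le1$, it follows by expanding $(1-r\xi_t)^2$. Hence, for every stopping time $\sigma\le k$,

$$\mathbb EF(\Gamma_\sigma)\le2\,\mathbb E\sum_{t\le\sigma}h_t.\tag{10}$$

Also $\mathrm{TV}(\bar P,\bar Q)=\mathbb E(1-\Gamma_k^2)_+\le2\,\mathbb E(1-\Gamma_k)_+$. The first bound follows from (10) and the Cauchy–Schwarz inequality.

For the second bound, let $\mathcal A$ be the event that some $\Gamma_{i,t}$ falls below $1/2$. Let $\sigma$ be the first such time, with $\sigma=k$ outside $\mathcal A$. Telescoping gives

$$H=\mathbb E\sum_t\Gamma_{\psi(t),t-1}h_t\ge\tfrac12\,\mathbb E\sum_{t\le\sigma}h_t.$$

Both $\Gamma_{i,t}$ and $\Gamma_{i,t}^2$ are supermartingales starting at one. Therefore

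$$Q(\mathcal A)\le4\sum_i\mathbb E(1-\Gamma_{i,\sigma})^2\le8\sum_i(1-\mathbb E\Gamma_{i,\sigma})\le8H.$$

By (10), $\mathrm{TV}(\bar P,\bar Q)\le Q(\mathcal A)+2\sqrt{\mathbb EF(\Gamma_\sigma)}\le8H+4\sqrt H$. This is at most $6\sqrt H$ when $H\le1/16$. For larger $H$ the claim is trivial. ∎

For the next two lemmas, fix the history $\mathcal F$ at the start of a round with $G>1$. Sums range over values and labels of positive posterior probability.

The likelihood factorizes over the sources, so the private parameters are independent given $\mathcal F$ and $\theta$. They are also independent given $\mathcal F$ and a label, because a label fixes $\theta$ and restricts at most one $\alpha_i$. Hence the future sample sequences have product laws $\bigotimes_iP_\vartheta^i$ given $\theta=\vartheta$, and $\bigotimes_iP_u^i$ given $u$. A superscript $(i,\tau)$ denotes the law of the data in that block.

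Let $W(u,v)$ be the fraction of the sum (3) contributed by the pair $\{u,v\}$. Let $y(u)\triangleq\frac12\sum_vW(u,v)$, which is a probability distribution on the labels. Define

$$\Phi_\vartheta\triangleq\frac G{\sqrt{\mu(\vartheta)}},\qquad\mathcal H(i,\tau)\triangleq\sum_{\vartheta,u}\mu(\vartheta)\,y(u)\,h\big(P_\vartheta^{i,\tau},P_u^{i,\tau}\big).$$

**Lemma 2.** *Let primes denote values after a block $(i,\tau)$. Then $\mathbb E[\Phi'_\vartheta/\Phi_\vartheta\mid\mathcal F,\theta=\vartheta]\le1$, and*

$$V-\mathbb E[V'\mid\mathcal F]\ge\tfrac12\mathcal H(i,\tau).$$

*Proof.* Let $p_u$ and $p_\vartheta$ be the densities of the block. By Bayes' rule,

$$\frac{\Phi_\vartheta'}{\Phi_\vartheta}=\sum_{\{u,v\}}W(u,v)\frac{(p_up_v)^{1/4}}{\sqrt{p_\vartheta}}\le\sum_uy(u)\sqrt{\frac{p_u}{p_\vartheta}},$$

where we used the arithmetic–geometric mean inequality. Given $\theta=\vartheta$, the right side has mean $1-\mathcal H_\vartheta$, where $\mathcal H_\vartheta=\sum_uy(u)h(P_\vartheta^{i,\tau},P_u^{i,\tau})$. This proves the first claim.

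By concavity of the logarithm, and because $\Phi_\vartheta>1$,

$$\mathbb E[\log(1+\Phi'_\vartheta)\mid\mathcal F,\theta=\vartheta]\le\log(1+\Phi_\vartheta)-\frac{\Phi_\vartheta}{1+\Phi_\vartheta}\mathcal H_\vartheta\le\log(1+\Phi_\vartheta)-\tfrac12\mathcal H_\vartheta.$$

Averaging over $\vartheta\sim\mu$ proves the second claim. ∎

Now fix a competitor $\Delta'$ with stopping time $T'$ and $\mathbb ET'<\infty$. We run it with the same parameters as our procedure, but on its own conditionally independent samples. Projecting its estimates onto the ranges of the targets cannot increase its total loss $\ell'$. We may therefore assume that $\ell'\le1$.

**Lemma 3.** *If every index is at most $2\gamma$ and $\mathbb P(T'>k\mid\mathcal F)\le\varepsilon$, then*

$$x^*\le(1+8\varepsilon)\,\frac{\log2}L\,\mathbb E[\ell'\mid\mathcal F].$$

*Proof.* By Lemma 2, every block satisfies $\mathcal H(i,\tau)\le4\gamma\,\mathbb E\tau$. Let $Q^i=\sum_\vartheta\mu(\vartheta)P^i_\vartheta$ be the predictive law of source $i$. Convexity of $h$, followed by the triangle inequality for $\sqrt h$, gives

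$$\sum_uy(u)\,h(P_u^{i,\tau},Q^{i,\tau})\le4\gamma\,\mathbb E_{Q^i}\tau,\qquad\sum_\vartheta\mu(\vartheta)\,h(P_\vartheta^{i,\tau},Q^{i,\tau})\le16\gamma\,\mathbb E_{Q^i}\tau.\tag{11}$$

*Step 1: from blocks to interleaved strategies.* Truncate $\Delta'$ after $\lfloor k\rfloor$ samples, and run it under the artificial law $Q=\bigotimes_iQ^i$. Once the seed and all other sequences are fixed, the number $N_i$ of samples it takes from $S_i$ is a stopping time of sequence $i$. This stopping time is identically zero or defines a block.

Under $Q$, the seed and the other sequences are independent of sequence $i$. Thus the $i$-th term of $H$ in Lemma 1 is an average of block distances, with weights that do not depend on $u$ or $\vartheta$. Since $\sum_iN_i\le k$, Lemma 1, (11) and Jensen's inequality give

$$\sum_uy(u)\,\mathrm{TV}(\bar P_u,\bar Q)\le12\sqrt{\gamma k}=\frac\varepsilon4,\qquad\sum_\vartheta\mu(\vartheta)\,\mathrm{TV}(\bar P_\vartheta,\bar Q)\le\frac\varepsilon2.\tag{12}$$

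When there are no private parameters, only $\tau=1$ is available in (11). In that case, take $Q^i$ to be i.i.d. with the one-sample predictive distribution. Each $h_t$ is then at most the one-sample distance for the selected source. The first bound of Lemma 1 again gives (12).

*Step 2: the competitor confuses most pairs.* By (12), $\bar Q(T'>k)\le3\varepsilon/2$. Let $o(u,v)$ be the mass that the measure $\min\{\bar P_u,\bar P_v\}$ assigns to $\{T'\le k\}$. Then

$$o(u,v)\ge\bar Q(T'\le k)-\mathrm{TV}(\bar P_u,\bar Q)-\mathrm{TV}(\bar P_v,\bar Q).$$

Consequently,

$$\sum_{\{u,v\}}W(u,v)\,(1-o(u,v))\le2\varepsilon.\tag{13}$$

For a label $u$ of target $j$, let $r(u)=\mathbb E[(\hat Z_j'-z_u)^2\mid\mathcal F,u]$. On $\{T'\le k\}$, the estimate $\hat Z'_j$ is a function of the truncated transcript. Minkowski's inequality for the measure defining $o(u,v)$ gives

$$|z_u-z_v|\sqrt{o(u,v)}\le\sqrt{r(u)}+\sqrt{r(v)}.$$

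Equivalently, $\chi_r(u,v)\ge o(u,v)$.

*Step 3: a feasible increment.* Let $b=-\log(\frac12-2\varepsilon)$ and $d=br/L$. Superadditivity of $\chi$, convexity of the exponential, and (13) give

$$\frac{G(\mu,s+d)}{G(\mu,s)}\le\sum W(u,v)\,e^{-b\,o(u,v)}\le\sum W(u,v)\big(e^{-b}+1-o(u,v)\big)\le\frac12.$$

Thus $d$ is feasible in (7). Its objective value is $(b/L)\,\mathbb E[\ell'\mid\mathcal F]$. Finally, $b\le\log2+5\varepsilon\le(1+8\varepsilon)\log2$. ∎

## Appendix B: Proof of Theorem 1

**(a)** We adapt the standard reduction from set cover (cf. [13]). For every fixed $\eta>0$, it is NP-hard to approximate the minimum cover of $m$ elements within a factor $(1-\eta)\log m$ [21]. Take an instance with optimum $\mathrm{OPT}\le m$, and add all singleton sets. This does not change the optimum.

Let $\theta=0$ have probability $1-1/m$. For each element $e\in\{1,\dots,m\}$, let $\theta_e=\frac12+\frac e{2m}$ have probability $1/m^2$. The target is $\theta$, so $M=m+1$. The experiment associated with a set outputs one if $\theta=\theta_e$ for an element $e$ of that set, and zero otherwise. Put $c=m^{-4}$ and $\beta=1/(32m^2)$.

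Consider running an optimal cover, followed by all singletons if a one was observed. This has zero error and uses at most $\mathrm{OPT}+1$ samples on average. Hence $\rho(c)\le2c\,\mathrm{OPT}$ and $N^*(\beta)\le2\,\mathrm{OPT}$.

Now simulate an efficient procedure on the all-zero observations. If the selected sets miss an element $e$, the procedure reports the same estimate under $0$ and $\theta_e$. Its error is then at least $1/(8m^2)$, which contradicts either guarantee for large $m$. So the selected sets form a cover.

The all-zero path has probability at least $1/2$, so this cover has size at most $2\mathsf N$. For large $m$, both $\log(M/c)$ and $\log(M/\beta)$ are at most $6\log m$. We have thus computed a cover of size at most $\frac{24}{25}(\log m)\,\mathrm{OPT}$ in polynomial time, which implies $\mathrm P=\mathrm{NP}$.

**(b)** Take a 3-SAT formula with $p$ variables and $m$ clauses. Put $\omega=m+p+2$ and $\eta=1/(4Ap\omega^2)$. The values of $\theta$ are listed below, and the prior is proportional to the weights. The total weight is at most $\omega$.

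| Value of $\theta$ | Target | Weight |
|---|---|---|
| a null value | 0 | 1 |
| each clause | 1 | 1 |
| $d_x$, for each variable $x$ | 0 | 1 |
| $b_{l,0}$ and $b_{l,1}$, for each literal $l$ | 0 and 1, respectively | $\eta$ each |

There is one experiment for each literal $l$ of each variable $x$. It outputs the name of $\theta$ if $\theta$ is a clause containing $l$. It outputs a star if $\theta\in\{d_x,b_{l,0},b_{l,1}\}$, and zero otherwise. Let $\beta=p\eta$.

If the formula is satisfiable, run the true literals of a satisfying assignment until the first nonzero output. The posterior variance is zero after a clause name, at most $\eta$ after a star, and at most $p\eta$ after all zeros. So tolerance $\beta$ is met.

Conversely, suppose a procedure meets tolerance $A\beta<\omega^{-2}$. Fix a seed for which it does so under every value of $\theta$, and consider its all-zero path.

Suppose this path uses both literals of a variable, and let $l$ be the one first used later. Under $b_{l,0}$, the posterior becomes uniform on $\{b_{l,0},b_{l,1}\}$ and never changes again. Its variance is $1/4$, which is impossible.

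Suppose instead that the path misses a clause. Then the null value and that clause each retain probability at least $1/\omega$. The final variance is at least $\omega^{-2}$, which is also impossible. Hence the literals on the path are consistent and satisfy the formula. ∎

## Appendix C: Proof of Theorem 2

We may assume $\mathsf N(\Delta')<\infty$ and run $\Delta'$ as in Appendix A. Index the rounds by $m$. Let $\mathcal F_m$, $X_m$, $G_m$, $V_m$ and $k_m$ denote the values at the start of round $m$, held constant after stopping. Set $\varphi_m=x_m=0$ outside allowance rounds, and let $X_\infty=\delta+\sum_m\varphi_mx_m$.

**Step 1: the total size of the allowance steps.** By convexity, an allowance round reduces $\log G$ by at least $\varphi_m\log2$.

Let $\Pi_m$ be the product of the ratios $\Phi'_\theta/\Phi_\theta$ over the sampling rounds before $m$. Together, those rounds multiply $G$ by

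$$\Pi_m\sqrt{\mu_m(\theta)/\pi(\theta)}\le Y\triangleq\sup_m\Pi_m\big/\sqrt{\pi(\theta)}.$$

Every allowance round starts with $G>1$, and $\varphi_m\le1$. Therefore

$$\log2\sum_m\varphi_m\le\log(2\bar G)+\log Y.$$

By Lemma 2, $\Pi_m$ is a nonnegative supermartingale given $\theta$, and it starts at one. Ville's maximal inequality gives, for $z>0$,

$$\mathbb P(Y>z)\le\sum_\vartheta\frac{\sqrt{\pi(\vartheta)}}z\le\frac{\sqrt n}z.$$

Hence $\Xi\triangleq(\log Y-\log(\sqrt n/\delta))_+$ satisfies $\mathbb E\,\Xi\le\delta$. Since $\log(2\bar G\sqrt n/\delta)\le L+3\Lambda=(1+\varepsilon)L$, we obtain

$$\log2\sum_m\varphi_m\le(1+\varepsilon)L+\Xi.\tag{14}$$

**Step 2: the final account.** Call an allowance round *early* if $\mathbb P(T'>k_m\mid\mathcal F_m)>\varepsilon$, and *late* otherwise. This classification, $\varphi_m$ and $x_m$ are all $\mathcal F_m$-measurable.

For late rounds, Lemma 3, (14) and $\ell'\le1$ give

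$$\begin{aligned}\mathbb E\sum_{\text{late}}\varphi_mx_m&\le(1+\varepsilon)(1+8\varepsilon)\frac{\log2}L\,\mathbb E\Big[\ell'\sum_m\varphi_m\Big]\\&\le(1+\varepsilon)(1+8\varepsilon)\big((1+\varepsilon)\mathsf R(\Delta')+\delta/L\big)\\&\le(1+11\varepsilon)\,\mathsf R(\Delta')+\delta.\end{aligned}$$

For early rounds,

$$\mathbb E\sum_{\text{early}}\varphi_mx_m\le\frac1\varepsilon\,\mathbb E\sum_m(X_{m+1}-X_m)\,\mathbb 1\{T'>k_m\}.$$

The event $\{T'>k_m\}$ equals $\{X_m<4608\,LcT'/\varepsilon^2\}$. Since $X_{m+1}\le2X_m$, the sum on the right is at most $9216\,LcT'/\varepsilon^2$ on every path. Substituting $L=3\Lambda/\varepsilon$ and adding the two contributions yields

$$\mathbb EX_\infty\le(1+11\varepsilon)\,\mathsf R(\Delta')+C_0\varepsilon^{-4}\Lambda c\,\mathsf N(\Delta')+2\delta.\tag{15}$$

It remains to show that $c\,\mathsf N(\Delta)$ and $\mathsf R(\Delta)$ are both at most $\mathbb EX_\infty$.

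**Step 3: the sample size.** Let $t_m$ be the number of samples taken before round $m$, and consider

$$X_m(V_m-2L)+2Lc\,t_m.\tag{16}$$

In a sampling round, $X_m$ is unchanged, and the expected decrease of $V$ is at least $(2Lc/X_m)\,\mathbb E[\tau\mid\mathcal F_m]$. In an allowance round, $X$ increases, while $V-2L$ is nonpositive by (5) and does not increase. Thus (16) is a supermartingale with a nonpositive initial value. It is integrable because $X_m\le2^m\delta$.

Since $V_m\ge0$, it follows that $c\,\mathbb Et_m\le\mathbb EX_m$. Monotone convergence gives $c\,\mathsf N(\Delta)\le\mathbb EX_\infty$.

In particular, there are almost surely finitely many sampling rounds. Every allowance round has $\varphi_m=1$ or doubles $X$. By (14) and (15), there are finitely many of these as well. So the procedure stops.

**Step 4: the estimation error.** At stopping, call a label *heavy* if $\mu(u)>\delta/M$. Since $G\le1$, (3) shows that every pair of heavy labels has $\chi_s(u,v)\ge1$. For each target $j$, the intervals $z_u\pm\sqrt{s(u)}$ of its heavy labels therefore intersect pairwise.

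Finitely many pairwise intersecting intervals have a common point $z_j^\circ$. We may take it in the range of $Z_j$, since all the centers lie there. The other labels have total mass at most $\delta$, summed over all targets. Hence the estimates $z_j^\circ$ have posterior loss at most $\sum_u\mu(u)s(u)+\delta$. The posterior means do at least as well.

Let $u_j$ be the true label of target $j$, and let $d_m$ be the increment chosen in round $m$. By the tower property,

$$\mathbb E\sum_u\mu(u)s(u)=\mathbb E\sum_js(u_j)=\sum_m\mathbb E\Big[\varphi_m\sum_jd_m(u_j)\Big]=\sum_m\mathbb E[\varphi_mx_m]=\mathbb EX_\infty-\delta.$$

Thus $\mathsf R(\Delta)\le\mathbb EX_\infty$, and (15) completes the proof. ∎

## Appendix D: Proof of Theorem 3

It suffices to obtain the factor $1+21\varepsilon$ for $\varepsilon\le1/20$, and then to rescale $\varepsilon$.

**Under A$_1$.** For a probability vector $\lambda$ on $\{1,\dots,J\}$, multiply $Z_j$ by $\sqrt{\lambda_j\beta/\beta_j}$. The new targets satisfy the scaling in Theorem 2 and have at most $M$ labels. Every procedure that is feasible in (1) has total loss at most $\beta$ for them.

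Apply Theorem 2 with

$$\delta=\varepsilon\beta,\qquad c=\frac{\varepsilon^5\beta}{C_0N\log(2M/\delta)}.$$

Taking the infimum over feasible competitors bounds the right side of (8) by $(1+14\varepsilon)\beta$. The resulting procedure $\Delta_\lambda$, reporting the posterior means of the original targets, satisfies

$$\sum_j\lambda_j\frac{\mathsf R_j(\Delta_\lambda)}{\beta_j}\le1+14\varepsilon,\qquad\mathsf N(\Delta_\lambda)\le2C_0\varepsilon^{-5}N\log\frac{2M}{\varepsilon\beta}.\tag{17}$$

The convex hull of the vectors $(\mathsf R_j(\Delta_\lambda)/\beta_j)_j$ must meet the open set $(-\infty,1+15\varepsilon)^J$. Otherwise, a separating hyperplane would provide a probability vector $\lambda$ that contradicts (17). By Carathéodory's theorem, a mixture of at most $J+1$ procedures $\Delta_\lambda$ meets every tolerance within the factor $1+15\varepsilon$. It obeys the sample bound in (17).

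**Under A$_2$.** Put $\eta=\varepsilon\beta$. For an integer $\bar T\ge2N/\eta$, let $g=\eta/(2+B\bar T^2)$. Form a grid model by rounding $\theta$ down to a multiple of $g$, both as a target and in the densities. Round each $\alpha_i$ as a target only. This model satisfies A$_1$ with $M\le\bar M\triangleq(K+1)(1+1/g)^2$.

Consider any procedure with at most $\bar T$ samples and estimates in $[0,1]$. Its runs in the two models can be coupled to agree except with probability $\bar TBg$. Each mean-squared error therefore changes by at most $\bar TBg+2g\le\eta$. The expected sample size changes by at most $\bar T^2Bg\le1$. Also, capping an arbitrary procedure at $\bar T$ samples adds at most $\mathbb E[T]/\bar T$ to each error.

Start from a feasible procedure with $\mathsf N\le2N$, cap it, and transfer it to the grid model. Its errors are then at most $(1+2\varepsilon)\beta_j$, and its expected sample size is at most $3N$. The first part of the proof gives a grid procedure with errors at most $(1+15\varepsilon)(1+2\varepsilon)\beta_j$ and expected sample size at most

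$$N_1\triangleq6C_0\varepsilon^{-5}N\log(2\bar M/\eta).$$

Choose $\bar T$ to be the least positive integer with $\bar T\ge N_1/\eta$. Since $N_1$ grows only logarithmically in $\bar T$, this integer exists, and

$$\log\bar T=O\big(\log((K+1)(1+B)N/\eta)\big).$$

Cap the grid procedure at $\bar T$ and run it in the original model, stopping arbitrarily on data that are impossible in the grid model. Each error increases by at most $2\eta$, so it is at most $(1+21\varepsilon)\beta_j$. The expected sample size is at most $N_1+1$, which has the stated order. ∎

## Appendix E: Proof of Theorem 4

We may project the estimates onto $[0,1]$. By truncation, it then suffices to consider bounded $T$.

Let $N_i$ be the number of samples taken from $S_i$. The score of the transcript is $U=\sum_iU_{i,N_i}$. Given $\theta$, its increments are martingale differences, and each belongs to one source. Therefore

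$$\mathbb E_\theta U=0,\qquad\mathbb E_\theta U^2=\sum_i\mathbb E_\theta U_{i,N_i}^2.$$

Put $\xi=w(\theta)U+(w\pi)'(\theta)/\pi(\theta)$. Integration by parts in $\theta$ gives $\mathbb E[(\hat\theta-\theta)\xi]=\mathbb Ew(\theta)$. Moreover, $\mathbb E\xi^2=\mathbb E[w(\theta)^2U^2]+\mathcal J(w)$, and $(\hat\theta-\theta)^2\ge2(\hat\theta-\theta)\xi-\xi^2$.

Given $\theta$ and the transcript, the variance of $\alpha_i$ is $D_{i,N_i}$. So the error for $\alpha_i$ is at least $\mathbb ED_{i,N_i}$. Combining these facts,

$$c\,\mathsf N+\mathsf R\ge\mathbb E\Big\{2w(\theta)+\sum_i\mathbb E_\theta\big[cN_i+a_iD_{i,N_i}-w(\theta)^2U_{i,N_i}^2\big]\Big\}-\mathcal J(w).\tag{18}$$

Given $\theta$, the seed and the other sources are independent of source $i$. Thus $N_i$ is a randomized stopping rule for that source. The expression in braces is consequently at least $\Psi(\theta,w(\theta))$. ∎

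## Appendix F: Proof of Theorem 5

We use two consequences of A$_3$. First, $U_{i,\tau}$ is a conditional expectation of the score with $\alpha_i$ known, whose martingale increments are bounded by $B$. Hence

$$\mathbb E_\theta U_{i,\tau}^2\le B^2\,\mathbb E_\theta\tau.\tag{19}$$

Second, the first-stage estimate based on $r$ copies satisfies $\mathbb E_\theta(\tilde\theta-\theta)^4=O(r^{-2})$ uniformly in $\theta$. This holds because $\zeta$ is bounded and its mean has a Lipschitz inverse.

**Duality.** The Cauchy–Schwarz inequality, applied to $\zeta$ and the score, shows that the design $(m_0,\dots,m_0)$ has information bounded away from zero. Fix $\bar w$ larger than the supremum over $\theta$ of its value $\varrho_{\boldsymbol\tau}(\theta)$.

For fixed $\theta$, randomization makes the set of pairs

$$\Big(\sum_i\mathbb E_\theta[c\tau_i+a_iD_{i,\tau_i}],\ I_{\boldsymbol\tau}(\theta)\Big)$$

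convex. The maximum of $2w-w^2I$ over $w\in[0,\bar w]$ equals $1/I$ when $I\ge1/\bar w$, and it is at least $\bar w$ otherwise. The minimax theorem therefore gives $\varrho(\theta)=\max_{0\le w\le\bar w}\Psi(\theta,w)$. Since $\Psi(\theta,w)\le\varrho(\theta)$ for every $w$, this is also the maximum over $w\ge0$. The function $\Psi$ is upper semicontinuous, so there is a measurable maximizer $w^*(\theta)\in[0,\bar w]$.

**Upper bound.** Each $\varrho_{\boldsymbol\tau}$ is continuous, with values in $(0,\infty]$. By the Lindelöf property, $\varrho$ is the infimum of a countable subfamily. Monotone convergence then gives a finite menu with

$$\mathbb E\min_{\boldsymbol\tau\in\text{menu}}\varrho_{\boldsymbol\tau}(\theta)\le\mathbb E\varrho(\theta)+\eta.$$

The selected vector satisfies $I_{\boldsymbol\tau}(\tilde\theta)\ge1/\bar w$.

Condition on $\theta$ and $\tilde\theta$, and put $e=\theta-\tilde\theta$. The second-stage copies are i.i.d. Their sample sizes are bounded, so their marginal log-likelihoods have two bounded derivatives. Expanding the likelihood ratio shows that the score of one copy at $\tilde\theta$ has mean $I_{\boldsymbol\tau}(\tilde\theta)e+O(e^2)$ and variance $I_{\boldsymbol\tau}(\tilde\theta)+O(|e|)$. Hence

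$$\mathbb E\big[(\hat\theta-\theta)^2\mid\theta,\tilde\theta\big]=\frac{1+O(|e|)}{\kappa'I_{\boldsymbol\tau}(\tilde\theta)}+O(e^4).$$

The joint law of a copy's private parameters and samples is Lipschitz in $\theta$ in total variation. Its expected sample size and private losses are therefore within $O(|e|)$ of their values at $\tilde\theta$.

The first-stage copies contribute $o(1/\kappa)$ to the risk, and $\mathbb Ee^4=O(\kappa^{-4/3})$. The minimum over the menu is bounded and continuous. It follows that $\kappa$ times the risk converges to $\mathbb E\min_{\text{menu}}\varrho_{\boldsymbol\tau}(\theta)$.

**Lower bound.** It suffices to consider procedures with risk $O(1/\kappa)$ and estimates in $[0,1]$. These satisfy $\mathbb ET=O(\kappa)$.

Fix $A\ge1$ and modify such a procedure as follows. If it is about to exceed $A\kappa$ samples, take $m_0$ fresh samples from every source and stop. Report the first-stage estimate computed from all $\kappa$ copies, and report zero for the private parameters.

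This event has probability $O(1/A)$. By the fourth-moment bound and the Cauchy–Schwarz inequality, the modification adds $O(A^{-1/2}/\kappa)$ to the risk. The modified procedure has $T\le A'\kappa$, where $A'=A+Km_0$.

Apply (18) to it with the function $w/\kappa$. By (9) and (19), $\kappa$ times the expression in braces is at least both $\Psi(\theta,w(\theta))$ and $-B^2A'w(\theta)^2$. Also $\kappa\mathcal J(w/\kappa)\to0$. Therefore

$$\liminf_{\kappa\to\infty}\kappa\rho_\kappa\ge\mathbb E\max\big\{\Psi(\theta,w(\theta)),\,-B^2A'w(\theta)^2\big\}-O(A^{-1/2}).\tag{20}$$

Fix $\eta\in(0,1)$. Choose smooth, compactly supported functions with values in $[0,\bar w]$ that converge almost everywhere to $(1-\eta)w^*$.

The concave function $\Psi(\theta,\cdot)$ is finite at $w^*(\theta)$. By (19), it is also finite in a neighborhood of zero. It is therefore continuous at $(1-\eta)w^*(\theta)$. Its value there is at least $(1-\eta)\varrho(\theta)$, because $\Psi(\theta,0)\ge0$.

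The integrands in (20) are uniformly bounded below, so Fatou's lemma gives

$$\liminf_{\kappa\to\infty}\kappa\rho_\kappa\ge(1-\eta)\,\mathbb E\varrho(\theta)-O(A^{-1/2}).$$

Letting $\eta\to0$ and $A\to\infty$ completes the proof. ∎

## References

[1] A. Mukherjee, A. Tajer, P.-Y. Chen, and P. Das, "Active sampling of multiple sources for sequential estimation," arXiv:2208.05406, 2022.

[2] H. Chernoff, "Sequential design of experiments," *Ann. Math. Statist.*, vol. 30, 1959.

[3] P. J. Bickel and J. A. Yahav, "Asymptotically optimal Bayes and minimax procedures in sequential estimation," *Ann. Math. Statist.*, vol. 39, 1968.

[4] V. J. Yohai, "Asymptotically optimal Bayes sequential design of experiments for estimation," *Ann. Statist.*, vol. 1, 1973.

[5] G. Atia and S. Aeron, "Asymptotic optimality results for controlled sequential estimation," in *Proc. Allerton Conference*, 2013.

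[6] G. V. Moustakides, T. Yaacoub, and Y. Mei, "Sequential estimation based on conditional cost," in *Proc. IEEE ISIT*, 2017.

[7] X. Li and H. Zhao, "Globally-optimal greedy experiment selection for active sequential estimation," arXiv:2402.08602, 2024.

[8] D. Golovin, A. Krause, and D. Ray, "Near-optimal Bayesian active learning with noisy observations," in *Proc. NeurIPS*, 2010.

[9] F. Navidi, P. Kambadur, and V. Nagarajan, "Adaptive submodular ranking and routing," *Oper. Res.*, vol. 68, 2020.

[10] K. Gan, S. Jia, and A. A. Li, "Greedy approximation algorithms for active sequential hypothesis testing," in *Proc. NeurIPS*, 2021.

[11] Y. Chen, S. H. Hassani, and A. Krause, "Near-optimal Bayesian active learning with correlated and noisy tests," arXiv:1605.07334, 2016.

[12] E. Price and Y. Zhou, "A competitive algorithm for agnostic active learning," arXiv:2310.18786, 2023.

[13] V. T. Chakaravarthy, V. Pandit, S. Roy, P. Awasthi, and M. Mohania, "Decision trees for entity identification: Approximation algorithms and hardness results," in *Proc. PODS*, 2007.

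[14] J. C. Gittins, "Bandit processes and dynamic allocation indices," *J. Roy. Statist. Soc. B*, vol. 41, 1979.

[15] P. Whittle, "Restless bandits: Activity allocation in a changing world," *J. Appl. Probab.*, vol. 25A, 1988.

[16] N. E. Young, "Sequential and parallel algorithms for mixed packing and covering," in *Proc. FOCS*, 2001.

[17] D. J. Foster, S. M. Kakade, J. Qian, and A. Rakhlin, "The statistical complexity of interactive decision making," arXiv:2112.13487, 2021.

[18] J. Jacod and A. N. Shiryaev, *Limit Theorems for Stochastic Processes*, 2nd ed., Springer, 2003, Ch. V.

[19] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, 1995.

[20] F. Mentré, A. Mallet, and D. Baccar, "Optimal design in random-effects regression models," *Biometrika*, vol. 84, 1997.

[21] I. Dinur and D. Steurer, "Analytical approach to parallel repetition," in *Proc. STOC*, 2014.
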